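# Strategic exercise of energy imbalance market call options and the efficiency of storage contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call options in an energy imbalance market (EIM), physically covered by a battery, have been valued on the assumption that the system operator exercises them at a price level fixed in advance. We ask how much of the battery's value survives when the system operator exercises optimally instead. The two operators then play a repeated timing game, and we compare its stationary pure Markov equilibria with operation by a single owner. The EIM price is a diffusion whose drift is nonincreasing and changes sign at a level $m\ge0$. Suppose that the volatility is constant, or more generally satisfies an explicit monotonicity condition, and that the battery is worth at least $m$. Then the contract which pays $m$ on reservation and nothing on utilisation has an equilibrium, and each of its equilibria retains at least $\eta$ times the single owner's value, less $m$. The constant $\eta=0.406\ldots$ solves $\eta e^{-\eta}=2e^{-2}$, and is the same for all interest rates and degradation factors. No choice of nonnegative payments guarantees a larger constant, and without the monotonicity condition no positive constant can be guaranteed. If a negative payment is allowed, exactly one tariff has a fully efficient threshold equilibrium. It is explicit, includes a continuous availability payment, and leaves the system operator with an expected loss.

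## 1 Introduction

Batteries respond quickly to imbalance in a power system, but they must be refilled after each use. A contract for their services therefore has to settle two questions of timing: when the battery is charged, and when its energy is called. Moriarty and Palczewski (2016) studied a sequence of American call options on the price in an *energy imbalance market* (EIM). The battery operator (BO) buys a unit of energy and sells an option on it to the system operator (SO) for a *reservation payment* $p$. On exercise the SO takes the energy and makes a *utilisation payment* $K$. The cycle then restarts with a slightly smaller capacity. For a general regular diffusion price, they characterised the BO's charging policy and the lifetime value of the battery.

In that work, as in Moriarty and Palczewski (2017), the SO exercises at a level $x^*$ announced in advance. The holder of an American option, however, is free to wait. Once the battery is full, the SO may prefer to keep the option for a higher price, which postpones all of the BO's future income. In the same way, a BO who waits for cheaper energy postpones the SO's savings. This paper asks how much value is lost when both operators choose their own timing.

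The mechanism resembles the complementary monopolies of Cournot (1838) and the team problem of Holmström (1982). Billette de Villemeur et al. (2014) showed that a related distortion delays a single irreversible investment. Here the decisions alternate indefinitely, so the model is a nonzero-sum switching game. Li and Ludkovski (2018) construct threshold equilibria of such games through a verification theorem and numerical iteration; see also De Angelis et al. (2018) for stopping games and Aïd et al. (2020) for impulse games. We know of no worst-case efficiency bound for a switching game driven by a diffusion.

Sharp efficiency bounds for storage are known for a different distortion, namely market power. Anunrojwong et al. (2024) prove that a price-making battery achieves at least $3/4$ of the possible saving when supply is linear. Jiang et al. (2026) extend this bound to continuous time and show that it fails for general convex supply. Our battery is a price taker, a case in which that distortion is absent, and the loss comes entirely from the division of control.

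### 1.1 Objectives

Throughout, the price has a nonincreasing drift which changes sign at a level $m\ge0$ (assumption **H1** below). Equilibria are in stationary pure Markov strategies. The benchmark $v$ is the value of the empty battery, at price $m$, to an owner who makes both decisions.

**Q1.** *What part of $v$ can a contract with constant payments $p,K\ge0$ guarantee?*

Let $\eta=0.40637\ldots$ be the root in $(0,1)$ of
$$\eta e^{-\eta}=2e^{-2}.$$
Suppose that $v\ge m$ and that a monotonicity condition **H2** holds, as it always does when the volatility is constant. Theorem 3.4 shows that the contract $(p,K)=(m,0)$ has an equilibrium, and that every equilibrium is worth at least $\eta v-m$. The only feature of the model used by this contract is the level $m$. The deduction $m$ is the price of a single charge.

Theorem 4.2 shows that $\eta$ cannot be improved, even if the payments are tuned to the model and the best equilibrium is selected. It also shows that **H2** cannot be dropped.

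**Q2.** *Can any tariff recover all of $v$?*

Theorem 3.6, which needs only **H1**, shows that nonnegative payments never do. Exactly one real pair $(p,K)$ has an efficient threshold equilibrium, and we give it in closed form.

### 1.2 Methodology

We consider the following cycle.

- **G1.** The BO chooses a time to fill the battery on the EIM. At that time the SO buys the option, paying $p$ per unit.
- **G2.** The SO chooses a time to exercise. It pays $K$ per unit and avoids buying the energy on the EIM. The capacity is then multiplied by $A\in(0,1)$.

As in Moriarty and Palczewski (2016), the SO buys every option offered. We merge the purchase of energy with the sale of the option, which they showed to be optimal in their model.

Payoffs are computed from Laplace transforms of hitting times, following Beibel and Lerche (2000). The single owner's problem is of the "buy low, sell high" type studied by Zervos et al. (2013). Apart from financing costs, the game has a potential in the sense of Monderer and Shapley (1996) and is supermodular in the sense of Topkis (1979). The main new step compares any critical point of this potential with the optimum, through an inequality for the logarithmic mean.

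Section 2 formulates the game, and Section 3 proves the main results. Section 4 gives upper bounds for specific price models. Section 5 contains an illustration, and Section 6 concludes.

## 2 Formulation and preliminary results

The EIM price solves
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$$
on $\mathbb R$, with generator $\mathcal L$. The interest rate is $r>0$. The following assumption is always in force.

**H1.** *The drift $\mu$ is nonincreasing, positive on $(-\infty,m)$ and negative on $(m,\infty)$, for some $m\ge0$. The volatility $\sigma$ is positive and $C^1$, and $\sigma^2(\xi)\le C(1+|\xi|)$.*

The next assumption is used only where stated.

**H2.** *As measures on $\mathbb R$,*
$$d\Big(\frac{\mu}{\sigma^2}\Big)\le-\,r\,\frac{[(\xi-m)(\sigma^2)'(\xi)]^+}{\sigma^4(\xi)}\,d\xi .$$

Thus $\mu/\sigma^2$ is nonincreasing, with a margin of order $r$ wherever the volatility grows away from $m$. For constant $\sigma$, **H2** follows from **H1**. For the linear drift $\theta(m-\xi)$ it reads $(\xi-m)(\sigma^2)'/\sigma^2\le\theta/(\theta+r)$.

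Let $s$ be the scale function, with $s'(\xi)=\exp(-\int_m^\xi2\mu/\sigma^2)$. Since $s'\ge1$, the process is recurrent (Karatzas and Shreve, 1991, Section 5.5). Let $\psi$ and $\phi$ be the increasing and decreasing fundamental solutions of $\mathcal Lu=ru$, with $\psi(m)=\phi(m)=1$. The hitting time $\tau_y$ of $y$ has transform $\mathbb E^\xi e^{-r\tau_y}$ equal to $\psi(\xi)/\psi(y)$ for $\xi\le y$ and to $\phi(\xi)/\phi(y)$ for $\xi\ge y$. Moreover
$$\psi'\phi-\psi\phi'=\omega s',\qquad \omega:=\psi'(m)-\phi'(m)$$
(Borodin and Salminen, 2002, Chapter II). The following facts are proved in the Appendix.

**LEMMA 2.1.**

1. *The functions $\psi$ and $\phi$ are convex, and $\psi'>0>\phi'$.*
2. *We have $\xi/\psi(\xi)\to0$ as $\xi\to\infty$, and $\xi/\phi(\xi)\to0$ as $\xi\to-\infty$.*
3. *The random variable $\sup_te^{-rt/2}|X_t|$ is integrable.*

Call a function *superharmonic* if it has linear growth, has a locally absolutely continuous derivative, and satisfies $(\mathcal L-r)f\le0$ almost everywhere. By Itô's formula and part 3, $e^{-rt}f(X_t)$ is then a uniformly integrable supermartingale with limit $0$.

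For $c\in\mathbb R$ define
$$N_c(\xi)=\frac{\psi(\xi)-(\xi-c)\psi'(\xi)}{s'(\xi)},\qquad Q(\xi)=\frac{\phi(\xi)-\xi\phi'(\xi)}{s'(\xi)}.$$
Differentiation gives
$$N_c'=\psi\gamma_c,\qquad Q'=\phi\gamma_0,\qquad \gamma_c(\xi):=\frac{2\,[\mu(\xi)-r(\xi-c)]}{\sigma^2(\xi)s'(\xi)},\tag{1}$$
$$\Big(\frac{\xi-c}{\psi}\Big)'=\frac{N_cs'}{\psi^2},\qquad\Big(\frac{\xi}{\phi}\Big)'=\frac{Qs'}{\phi^2},\qquad\Big(\frac\phi\psi\Big)'=-\frac{\omega s'}{\psi^2}.\tag{2}$$
The function $\gamma_c$ changes sign once, from positive to negative, at a point $y_c$. This point is nondecreasing in $c$, with $0\le y_0\le m$ and $y_m=m$. Hence $N_c$ increases strictly up to $y_c$ and then decreases strictly. The same is true of $Q$ at $y_0$.

### 2.1 The exercise game

Let $\tau_1\le\rho_1\le\tau_2\le\cdots$ be the stopping times of actions G1 and G2. Starting with an empty battery of unit capacity, the BO and the SO receive respectively
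$$\mathbb E^\xi\sum_{n\ge1}A^{n-1}\big[e^{-r\tau_n}(p-X_{\tau_n})+e^{-r\rho_n}K\big],\qquad
\mathbb E^\xi\sum_{n\ge1}A^{n-1}\big[e^{-r\rho_n}(X_{\rho_n}-K)-e^{-r\tau_n}p\big].$$
Terms with infinite times are zero. Starting with a full battery, the first purchase and reservation payment are omitted. The sum of the two payoffs does not involve $p$ or $K$, and it is the single owner's objective.

**DEFINITION 2.2** (Equilibrium). *Let $B,S\subset\mathbb R$ be disjoint closed sets. Suppose that the BO fills an empty battery as soon as $X\in B$, and the SO exercises as soon as $X\in S$. The pair is an* equilibrium *if, from every initial price and either state of the battery, neither operator gains by changing to any other stopping times while the other keeps to its set.*

Disjointness excludes instantaneous cycling. We write $U_0,U_1$ for the BO's payoffs from the empty and full states, and $V_0,V_1$ for those of the SO. A *threshold pair* $(z,x)$, with $z<x$, means $B=(-\infty,z]$ and $S=[x,\infty)$.

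**LEMMA 2.3.** *If $p,K\ge0$ then every equilibrium is a threshold pair, with $z\le y_p$ and $x\ge y_K$.*

*Proof.* In equilibrium, $U_0$ is the value of the stopping problem with payoff $p-\xi+U_1$, and the entry time $\tau_B$ is optimal. Likewise $V_1$ is the value for the payoff $\xi-K+AV_0$, and $\tau_S$ is optimal. Each operator can make a positive profit by acting only once, at a sufficiently extreme price. Hence $B$ and $S$ are nonempty.

The function $U_0$ is $r$-excessive. So is $U_1(\xi)=\mathbb E^\xi e^{-r\tau_S}(K+AU_0(X_{\tau_S}))$, by optional sampling, because $K\ge0$. Also, $U_1$ is $r$-harmonic off $S$ and $V_0$ is $r$-harmonic off $B$.

Suppose that a point of $B$ exceeds $y_p$. On a small neighbourhood of it we have $(\mathcal L-r)(p-\xi)>0$ and $U_1$ is $r$-harmonic. Waiting to leave this neighbourhood is strictly better than stopping, which is a contradiction. Thus $z:=\max B\le y_p$.

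Now let $\xi<z$ with $\xi\notin B$. Then $0<\tau_B\le\tau_z$, and $(\mathcal L-r)(p-\xi)<0$ below $z$. As $U_1$ is excessive, stopping at once is strictly better than $\tau_B$. Hence $B=(-\infty,z]$.

Finally $S\subset(z,\infty)$, where $V_0$ is $r$-harmonic. The same two arguments give $x:=\min S\ge y_K$ and $S=[x,\infty)$. ∎

### 2.2 Threshold pairs

Under a threshold pair, $(U_0,V_0)=(b_0,c_0)\phi$ on $[z,\infty)$ and $(U_1,V_1)=(b_1,c_1)\psi$ on $(-\infty,x]$. The coefficients solve
$$\begin{aligned}b_0\phi(z)&=p-z+b_1\psi(z),& b_1\psi(x)&=K+Ab_0\phi(x),\\ c_0\phi(z)&=-p+c_1\psi(z),& c_1\psi(x)&=x-K+Ac_0\phi(x).\end{aligned}\tag{3}$$
Put
$$\Delta(z,x)=\phi(z)\psi(x)-A\phi(x)\psi(z).$$
For $z\le x$ we have $\Delta\ge(1-A)\phi(z)\psi(x)>0$, and
$$b_0=\frac{(p-z)\psi(x)+K\psi(z)}\Delta,\qquad c_0=\frac{(x-K)\psi(z)-p\psi(x)}\Delta,\qquad J:=b_0+c_0=\frac{x\psi(z)-z\psi(x)}\Delta.\tag{4}$$
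Differentiating (3) gives
$$\partial_zb_0=\frac{\psi(x)}\Delta\big[b_1\psi'(z)-b_0\phi'(z)-1\big]=\frac{\psi(x)s'(z)}{\psi(z)\Delta}\big[\omega b_0-N_p(z)\big],\tag{5}$$
$$\partial_xc_0=\frac{\psi(z)}\Delta\big[1-c_1\psi'(x)+Ac_0\phi'(x)\big]=\frac{\psi(z)s'(x)}{\psi(x)\Delta}\big[N_K(x)-A\omega c_0\big],\tag{6}$$
$$\partial_xb_0=\frac{\psi(z)}\Delta\big[Ab_0\phi'(x)-b_1\psi'(x)\big],\qquad\partial_zc_0=\frac{\psi(x)}\Delta\big[c_1\psi'(z)-c_0\phi'(z)\big].\tag{7}$$
In a threshold equilibrium neither operator gains by moving its own threshold. Therefore
$$\omega b_0=N_p(z),\qquad A\omega c_0=N_K(x).\tag{8}$$

**LEMMA 2.4** (Verification). *Let $p,K\in\mathbb R$. Suppose that $z<x$ satisfy (8), that $z\le y_p$ and $x\ge y_K$, and that*
$$U_0\ge p-\xi+U_1\ \text{ for }\xi>z,\qquad V_1\ge\xi-K+AV_0\ \text{ for }\xi<x.\tag{9}$$
*Then $(z,x)$ is an equilibrium.*

*Proof.* On $(-\infty,z]$ we have $U_0=p-\xi+b_1\psi$. By (5), $U_0$ is $C^1$ at $z$, and since $z\le y_p$ it is superharmonic. For any purchase time $\tau_1$, followed by exercise at the SO's threshold,
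$$U_0(\xi)\ge\mathbb E^\xi\big[e^{-r\tau_1}(p-X_{\tau_1})+e^{-r\rho_1}(K+AU_0(X_{\rho_1}))\big].$$
Iterate this inequality. The remainder is $O(A^n)$, so $U_0$ bounds the BO's payoff from every deviation. The full state follows from $U_1(\xi)=\mathbb E^\xi e^{-r\tau_S}(K+AU_0(X_{\tau_S}))$. The argument for the SO is the same, using the superharmonic function $V_1$. ∎

### 2.3 The single owner

**LEMMA 2.5.** *The function $J$ has exactly one critical point $(\bar z,\bar x)$ in $\{z<x\}$, and $\bar z<y_0<\bar x$. This threshold pair is optimal for the single owner among all sequences of stopping times. In particular $v:=J(\bar z,\bar x)=\max J>0$, and the empty battery is worth $v\phi(\xi)$ for $\xi\ge\bar z$.*

*Proof.* Write $v=J$ and $v_1=b_1+c_1$. By (3) and (5)–(7), a pair is critical exactly when $v_1\psi-v\phi$ is tangent to the identity at $z$ and $v_1\psi-Av\phi$ is tangent to it at $x$. A function $\alpha\psi-\beta\phi$ is tangent to the identity at $\xi$ exactly when $\omega\alpha=Q(\xi)$ and $\omega\beta=N_0(\xi)$. So the critical points correspond to the solutions of
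$$\omega v_1=Q(z)=Q(x),\qquad\omega v=N_0(z)=N_0(x)/A.\tag{10}$$
The equality $Q(z)=Q(x)$ forces $z<y_0<x$.

The function $Q$ is positive on $[y_0,\infty)$, and it vanishes at the negative maximiser of $-\xi/\phi$. Thus each $x\ge y_0$ determines a unique $z(x)\le y_0$ with $Q(z(x))=Q(x)$, and $z(\cdot)$ is continuous. Similarly $N_0$ is positive on $(-\infty,y_0]$ and vanishes at the maximiser of $\xi/\psi$. Hence $N_0(x)-AN_0(z(x))$ is positive at $y_0$ and negative at that maximiser. It is strictly decreasing, because $dN_0=(\psi/\phi)\,dQ$ and $\psi/\phi$ is increasing. This proves existence and uniqueness, with $v,v_1>0$.

The payoffs $\bar V_0,\bar V_1$ of this pair are $C^1$, and they are superharmonic because $\bar z<y_0<\bar x$. As in Lemma 2.4, optimality follows once we show that
$$f:=\bar V_1-\xi-A\bar V_0\ge0,\qquad g:=\bar V_0-\bar V_1+\xi\ge0.$$
On $[\bar z,\bar x]$ we have $N_0\ge A\omega v$ and $Q\ge\omega v_1$. By (2), $f/\psi$ is nonincreasing there and $g/\phi$ is nondecreasing. Since $f(\bar x)=g(\bar z)=0$, both are nonnegative.

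Outside this interval, one of $f,g$ vanishes and their sum is $(1-A)\bar V_0$. This is clearly positive on $[\bar z,\infty)$. It is also positive on $(-\infty,\bar z]$, where $\bar V_0/\psi=v_1-\xi/\psi$ is decreasing. ∎

We call $J(z,x)/v$ the *efficiency* of a threshold pair. It is the ratio of the joint payoff to the single owner's value, for an empty battery and any initial price $\xi\ge\max(z,\bar z)$.

It will be useful to separate out the cost of financing the stored energy. Write
$$J=J^\circ-m\kappa,\qquad J^\circ=\frac{(m-z)\psi(x)+(x-m)\psi(z)}\Delta,\qquad\kappa=\frac{\psi(x)-\psi(z)}\Delta\ge0.\tag{11}$$
Here $J^\circ$ is the function $J$ for the process $X-m$. By Lemma 2.5 it has a maximum $v^\circ\ge v$, attained at some $z^\circ<m<x^\circ$, and
$$\omega v^\circ=N_m(z^\circ)=N_m(x^\circ)/A.\tag{12}$$

## 3 Main results

### 3.1 Existence of equilibrium

For the contract $(p,K)=(m,0)$, formula (4) becomes
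$$b_0=\frac{(m-z)\psi(x)}\Delta,\qquad c_0=c^\circ-m\kappa,\qquad c^\circ:=\frac{(x-m)\psi(z)}\Delta.\tag{13}$$

**LEMMA 3.1.** *Suppose that $m\psi'(m)<1$, which holds whenever $v\ge m$. Then the contract $(m,0)$ has an equilibrium, and every equilibrium is a threshold pair with $z<m<x$.*

*Proof.* By (12), $v\le v^\circ<N_m(m)/\omega=1/\omega<1/\psi'(m)$. This gives the first remark. The hypothesis says that $N_0(m)>0$, so $N_0>0$ on $(-\infty,m]$.

*The SO's response.* Fix $z\le m$. For $x\in[z,m]$ we have $c_0\le0<N_0(x)$, so $\partial_xc_0>0$ by (6).

Now consider a zero $x>m$ of $N_0-A\omega c_0$. There $\partial_xc_0=0$, while $N_0'$ is bounded above by a negative constant nearby. Every such zero is therefore a strict crossing from positive to negative, and so there is at most one. There is at least one, because
$$c_0+\frac m{\phi(z)}=\frac{\psi(z)}{\phi(z)}\cdot\frac{x\phi(z)-Am\phi(x)}\Delta$$
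is positive for $x>m$ and tends to $0$ as $x\to\infty$. Thus $c_0(z,\cdot)$ has a unique critical point $\hat x(z)>m$, which maximises it on $[z,\infty)$. The strict change of sign makes $\hat x$ continuous.

*The BO's response.* Fix $x\ge m$. For $z<m$,
$$\frac{m-z}{\phi(z)}\le b_0\le\frac{m-z}{(1-A)\phi(z)},$$
while $b_0\le0$ for $z\in[m,x]$. By (5) and the same crossing argument, $b_0(\cdot,x)$ has a unique maximiser $\hat z(x)<m$, which is continuous in $x$. The displayed bounds and Lemma 2.1 confine $\hat z(x)$ to an interval $[\underline z,m]$ independent of $x$.

*Verification.* The map $\hat z\circ\hat x$ has a fixed point $z\in[\underline z,m)$. With $x=\hat x(z)$, we have (8), and also $z<y_m$ and $x>y_0$. For $\xi\in[z,x]$,
$$U_0-U_1-(m-\xi)=\frac{\Delta(\xi,x)}{\psi(x)}\big[b_0(z,x)-b_0(\xi,x)\big]\ge0,$$
$$V_1-AV_0-\xi=\frac{\Delta(z,\xi)}{\psi(z)}\big[c_0(z,x)-c_0(z,\xi)\big]\ge0.$$
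For $\xi>x$ the first expression equals $(1-A)b_0\phi+\xi-m>0$. For $\xi\le z$ the second equals $\psi\cdot[(1-A)c_1-(\xi-Am)/\psi]$. The bracket is decreasing by (2), since $N_{Am}\ge N_0>0$, and it is nonnegative at $z$. So (9) holds and Lemma 2.4 applies.

Conversely, by Lemma 2.3 any equilibrium is a threshold pair with $z\le m$. Then $x=\hat x(z)>m$, and so $z=\hat z(x)<m$. ∎

In these equilibria the BO's expected profit is positive and $p+K<x$. These are the two sustainability conditions of Moriarty and Palczewski (2016), in their quantitative form.

### 3.2 The game without financing costs

For $z<m<x$ define the potential
$$\Phi(z,x)=\frac{(m-z)(x-m)}{\Delta(z,x)}.$$
By (13), $\partial_z\Phi$ has the sign of $\partial_zb_0$, and $\partial_x\Phi$ has the sign of $\partial_xc^\circ$. To compare its critical points with the optimum we use the logarithmic mean
$$\Lambda(u)=\int_0^1u^t\,dt=\frac{u-1}{\log u},$$
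which is increasing and concave on $(0,\infty)$.

**LEMMA 3.2.** *Let $k\ge0$ be nondecreasing and let $q>0$ be $C^1$ on $(0,\infty)$, with $dk\ge t\,(q')^-dt$. Suppose that $F''=kF'+qF$ almost everywhere on $(t_0,\infty)$, with $F(t_0)=t_0>0$ and $F'(t_0)=1$. Then, for $t\ge t_0$, we have $F'(t)\ge1$ and*
$$t\le F(t)\le t\,\Lambda(F'(t))\le tF'(t).$$

*Proof.* Extend $F$ to $[0,t_0]$ by $F(t)=t$. The extension is convex and $C^1$, so $F'\ge1$ and $t\le F\le tF'$. Take $k$ right continuous, and on $[t_0,\infty)$ put
$$E=kFF'+qF^2-(F')^2+F'.$$
Then $E=FF''-F'(F'-1)$ almost everywhere. Differentiating and using the equation,
$$dE=F\,(F'\,dk+Fq'\,dt)+(kE+qF)\,dt.$$
The first term is nonnegative, because $F\le tF'$ and $dk\ge t(q')^-dt$. Hence $e^{-\int k}E$ is nondecreasing. Since $E(t_0)=k(t_0)t_0+q(t_0)t_0^2>0$, we obtain $E>0$.

The function $R=(F'-1)/F$ vanishes on $(0,t_0]$ and has derivative $E/F^2$ afterwards, so it is nondecreasing. Fix $t>t_0$ and let $a=R(t)>0$. Then $F'\le1+aF$ on $[0,t]$, whence
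$$t\ge\int_0^{F(t)}\frac{du}{1+au}=\frac{\log F'(t)}a=\frac{F(t)}{\Lambda(F'(t))}.$$
Finally, $\Lambda(u)\le u$ for $u\ge1$. ∎

**LEMMA 3.3.** *Assume **H2**. Every critical point $(z,x)$ of $\Phi$ with $z<m<x$ satisfies $J^\circ(z,x)\ge\eta v^\circ$.*

*Proof.* Translate the price so that $m=0$. Then $J^\circ=J$, $v^\circ=v$ and $c^\circ=c_0$, where
$$b_0=\frac{|z|\psi(x)}\Delta>0,\qquad c_0=\frac{x\psi(z)}\Delta>0.$$
At a critical point (8) holds with $p=K=0$. Since $b_0,c_0\le v$, comparison with (12) gives $z\le z^\circ$ and $x\ge x^\circ$.

With $v_1>0$ as in (10), put
$$F=v_1\psi-Av\phi,\qquad G=v\phi-v_1\psi.$$
Then $F$ is tangent to $\xi$ at $x^\circ$, and $G$ is tangent to $-\xi$ at $z^\circ$. Assumption **H2** supplies the hypotheses of Lemma 3.2 for $F(t)$, with $k=-2\mu(t)/\sigma^2(t)$ and $q=2r/\sigma^2(t)$. By reflection it also supplies them for $G(-t)$. Therefore
$$F(x)\le x\,\Lambda(F'(x)),\qquad|z|\le G(z)\le|z|\,\Lambda(|G'(z)|).\tag{14}$$

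The definitions of $F$ and $G$ give the following identity in the variables $(z,x)$:
$$v\Delta=\psi(x)G(z)+\psi(z)F(x).\tag{15}$$
Divide it by $\Delta$, and use (14) and the concavity of $\Lambda$. This gives
$$v\le b_0\Lambda(|G'(z)|)+c_0\Lambda(F'(x))\le J\,\Lambda\Big(\frac{b_0|G'(z)|+c_0F'(x)}J\Big).\tag{16}$$

At a critical point of $\Phi$ we have $z\,\partial_z\Delta=x\,\partial_x\Delta=\Delta$. Applying $z\partial_z+x\partial_x$ to (15) therefore yields
$$2v=b_0|G'(z)|+c_0F'(x)+\frac{x\psi'(x)G(z)-|z|\psi'(z)F(x)}\Delta.\tag{17}$$
We claim that the last term is nonnegative. By convexity of $\psi$ and $\phi$, the ratio $F'/\psi'=v_1+Av|\phi'|/\psi'$ is nonincreasing. Consequently
$$\frac{F(x)}x\le F'(x)\le\frac{\psi'(x)}{\psi'(x^\circ)}\le\frac{\psi'(x)}{\psi'(z)}.$$
Together with $G(z)\ge|z|$, this proves the claim.

Now (16) and (17) give $v\le J\Lambda(2v/J)$. For $u=J/v\in(0,1]$ this reads $\log(2/u)\le2-u$, that is, $ue^{-u}\ge2e^{-2}$. The left side is increasing on $(0,1]$, so $u\ge\eta$. ∎

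### 3.3 The efficiency guarantee

Under the contract $(m,0)$, the financing cost falls on the SO and encourages it to exercise earlier. This allows a comparison with the preceding game.

**THEOREM 3.4.** *Let $r>0$ and $A\in(0,1)$, and assume **H1**, **H2** and $v\ge m$. Then the contract $(p,K)=(m,0)$ has an equilibrium. Every equilibrium is a threshold pair with $z<m<x$, and*
$$J(z,x)\ge\eta v-m.$$
*For an empty battery and any initial price $\xi\ge m$, the joint equilibrium payoff is likewise at least $\eta$ times the single owner's value, less $m$.*

*Proof.* Lemma 3.1 gives existence and the form of the equilibria. Let $(z,x)$ be one of them. From (11),
$$\frac1\kappa=\phi(z)+\psi(z)\,\frac{\phi(z)-A\phi(x)}{\psi(x)-\psi(z)}.$$
Thus $\kappa\le1$ whenever $z\le m$. As a function of $x$, the numerator of the last fraction is concave and is positive on $[z,\infty)$. The denominator is convex and vanishes at $x=z$. So the fraction is nonincreasing, and $\partial_x\kappa\ge0$.

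The equilibrium conditions give $\partial_zb_0=0$ and $\partial_xc^\circ=m\,\partial_x\kappa\ge0$. Hence
$$\partial_z\Phi(z,x)=0,\qquad\partial_x\Phi(z,x)\ge0.\tag{18}$$

By Lemma 2.1 and the lower bound on $\Delta$, the potential tends to zero at infinity in the quadrant $(-\infty,z]\times[x,\infty)$. Let $(z_1,x_1)$ maximise it there. A direct calculation gives, at any pair,
$$\partial_z\partial_x\log\Phi=-\frac{A\omega^2s'(z)s'(x)}{\Delta^2}<0.$$
If $x_1=x$, this inequality and (18) give $\partial_x\Phi(z_1,x_1)\ge0$, while maximality gives the reverse inequality. If $z_1=z$, we similarly get $\partial_z\Phi(z_1,x_1)\le0$ together with its reverse. A partial derivative in an unconstrained coordinate vanishes by maximality. In every case, $(z_1,x_1)$ is a critical point of $\Phi$.

By (13) and the monotonicity of $\psi/\phi$, the function $b_0$ decreases in its second argument and $c^\circ$ increases in its first. Since neither operator gains by deviating,
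$$b_0(z,x)\ge b_0(z_1,x)\ge b_0(z_1,x_1),$$
$$c_0(z,x)\ge c_0(z,x_1)\ge c^\circ(z,x_1)-m\ge c^\circ(z_1,x_1)-m.$$
Adding these and applying Lemma 3.3,
$$J(z,x)\ge J^\circ(z_1,x_1)-m\ge\eta v^\circ-m\ge\eta v-m.$$
For the last assertion, multiply by $\phi(\xi)\le1$. ∎

**REMARK 3.5.** An SO that can commit to its exercise level can make the loss arbitrarily small. Take that level to be $\bar x$, with $p=0$ and $0\le K<\bar x$. Any $z$ which maximises $b_0(\cdot,\bar x)$ satisfies
$$J(z,\bar x)\ge b_0(z,\bar x)\ge v-c_0(\bar z,\bar x),$$
and the last term vanishes as $K\uparrow\bar x$.

### 3.4 The efficient tariff

**THEOREM 3.6.** *Assume **H1** and put*
$$D=A\psi'(\bar z)\phi'(\bar x)-\phi'(\bar z)\psi'(\bar x).$$
*Then $D>0$, and exactly one pair $(p,K)\in\mathbb R^2$ has a threshold equilibrium of efficiency $1$, namely*
$$p=\frac{\omega s'(\bar z)}D>0,\qquad K=-\frac{A\omega s'(\bar x)}D<0.$$
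*In this equilibrium $c_0=-\psi'(\bar z)/D<0$. In particular, no contract with $p,K\ge0$ has an efficient equilibrium.*

*Proof.* Convexity of $\psi$ and $\phi$ gives $D>0$. By Lemma 2.5, an efficient threshold equilibrium must be $(\bar z,\bar x)$. There $\partial_zb_0$, $\partial_xc_0$ and both derivatives of $J$ vanish. Hence all four brackets in (5)–(7) vanish. These linear equations have the unique solution
$$b_0=\frac{\psi'(\bar x)}D,\qquad b_1=\frac{A\phi'(\bar x)}D,\qquad c_0=-\frac{\psi'(\bar z)}D,\qquad c_1=-\frac{\phi'(\bar z)}D.\tag{19}$$
By (3) we have $p=c_1\psi(\bar z)-c_0\phi(\bar z)$ and $K=b_1\psi(\bar x)-Ab_0\phi(\bar x)$. These are the stated values.

Conversely, define the coefficients by (19) and take this tariff. The sums $b_0+c_0$ and $b_1+c_1$ satisfy the same two slope conditions as $v$ and $v_1$ in Lemma 2.5. Since $D\neq0$, they equal $v$ and $v_1$. All four equations in (3) follow, and so does (8). We also have $\bar z<y_0\le y_p$ and $\bar x>y_0\ge y_K$.

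It remains to check (9). The function $U_0-U_1+\xi-p$ is convex on $[\bar z,\bar x]$ and on $[\bar x,\infty)$, because $b_0>0>b_1$. It is $C^1$ at $\bar x$, because the first bracket in (7) vanishes. Its value and slope at $\bar z$ are zero, so it is nonnegative.

In the same way, $c_1>0>c_0$ shows that $V_1-AV_0-\xi+K$ is convex on $(-\infty,\bar x]$, with zero value and slope at $\bar x$. Lemma 2.4 now applies. The final assertion follows from Lemma 2.3. ∎

A negative utilisation payment has a familiar interpretation, since
$$pe^{-r\tau}+Ke^{-r\rho}=(p+K)e^{-r\tau}+r|K|\int_\tau^\rho e^{-rt}\,dt.$$
The efficient tariff thus consists of a transfer $p+K$ when the option is sold, and an *availability payment* at rate $r|K|$ for as long as the SO holds it.

## 4 Upper bounds for specific EIM price models

We now bound the efficiency of all contracts at once. Let $\mathcal E(r,A)$ be the supremum of $J/v$ over all $p,K\ge0$ and all their equilibria. We fix $\mu$ and $\sigma$, and consider the *patient limit*
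$$r\to0,\qquad1-A=o(r).$$
Put $w=1/s'$ and $h(z,x)=(x-z)/(s(x)-s(z))$, with $h(z,z)=w(z)$. Call a pair $z\le x$ *admissible* if
$$w(z)+w(x)\le h(z,x).\tag{20}$$
If $z$ and $x$ lie weakly on the same side of $m$, then $h\le\max(w(z),w(x))$. So every admissible pair has $z<m<x$.

**LEMMA 4.1.** *Assume **H1** and $w(\pm\infty)=0$. In the patient limit $v\to\infty$, and*
$$\limsup\mathcal E(r,A)\le\sup\{h(z,x):(z,x)\text{ is admissible}\},$$
*where $\sup\emptyset=0$.*

*Proof.* By recurrence and monotonicity, $\psi,\phi\to1$ locally uniformly. By convexity, $\psi',\phi'\to0$ locally uniformly. Hence $\omega\to0$, and both $N_0$ and $N_m$ converge locally uniformly to $w$. Also
$$\omega\ge\psi'(m)\ge2r\int_{m-1}^m\frac{\psi}{\sigma^2s'},$$
so $(1-A)/\omega\to0$. By (2),
$$\Delta=\omega\,\psi(z)\psi(x)\int_z^x\frac{s'}{\psi^2}+(1-A)\phi(x)\psi(z).$$
Thus $\omega J(z,x)\to h(z,x)$ for fixed $z<x$. Since $\sup h=w(m)=1$, we get $\liminf\omega v\ge1$. In particular $v\to\infty$, and equilibria eventually exist by Lemma 3.1.

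By (2), the numerator of $J^\circ$ equals $\psi(z)\psi(x)\int_z^xN_ms'/\psi^2$. Let $\bar N(z,x)$ be the average of $N_m$ over $[z,x]$ with weight $s'/\psi^2$. Then
$$\omega J\le\omega J^\circ\le\bar N(z,x)^+.\tag{21}$$
On the other hand, $N_c$ increases with $c$. So (8) shows that every equilibrium of a contract with $p,K\ge0$ satisfies
$$\omega J\ge N_0(z)+N_0(x)/A.\tag{22}$$

Take a sequence of such equilibria along the patient limit. After passing to a subsequence, the pairs either converge or leave every bounded set. If they converge to $(z,x)$, then $\bar N\to h(z,x)$. By (21) and (22) the limit is admissible, and $\limsup\omega J\le h(z,x)$.

Otherwise fix $M>0$ and let $I=[m-M,m+M]$. Outside $I$ we have $N_m\le\max N_m(m\pm M)$, while $N_m\le1$ everywhere. The share of $I$ in the weight defining $\bar N$ tends to zero. Indeed, for any $M'>M$, an interval of the sequence which meets $I$ eventually contains $[m+M,m+M']$ or $[m-M',m-M]$. Each of these has limiting weight at least $M'-M$. Therefore $\limsup\bar N\le\max w(m\pm M)$. Letting $M\to\infty$ gives $\limsup\omega J\le0$. ∎

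**THEOREM 4.2.** *Fix $m\ge0$ and write $y=\xi-m$. The following hold in the patient limit.*

- *(a) If $\mu=-\frac12\operatorname{sgn}y$ and $\sigma=1$, then **H1** and **H2** hold and $\mathcal E(r,A)\to\eta$.*
- *(b) For every Ornstein–Uhlenbeck price with mean $m$,*
$$\limsup\mathcal E(r,A)\le2e^{-t_0^2}\approx0.646,$$
*where $t_0>0$ solves $te^{t^2}=2\int_0^te^{u^2}du$.*
- *(c) If $\mu=-y/\sqrt{1+y^2}$ and $\sigma^2=8\sqrt{1+y^2}$, then **H1** holds and $\mathcal E(r,A)\to0$.*

Since $v\to\infty$, part (a) shows that $\eta$ cannot be increased in Theorem 3.4. This remains true if the deduction $m$ is replaced by any constant independent of $r$ and $A$. Part (c) shows that **H1** alone gives no guarantee of this kind.

We prove the three parts in turn. In each case $t=(x-z)/2$ denotes the half-width of an admissible pair.

### 4.1 Constant restoring drift

Here $s'=e^{|y|}$. By convexity of the exponential, $w(z)+w(x)\ge2e^{-t}$ and $s(x)-s(z)\ge2(e^t-1)$. So (20) implies
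$$2e^{-t}\le h(z,x)\le\frac t{e^t-1}.$$
It follows that $t\ge2(1-e^{-t})$. The positive root of the corresponding equation is $2-\eta$, and therefore $t\ge2-\eta$. Since $t/(e^t-1)$ is decreasing and $e^{2-\eta}=2/\eta$,
$$h(z,x)\le\frac{2-\eta}{2/\eta-1}=\eta.$$
Lemma 4.1 gives the upper bound. Theorem 3.4 gives $\mathcal E\ge\eta-m/v\to\eta$. ∎

### 4.2 Ornstein–Uhlenbeck price process

Condition (20) and the values of $h$ are unchanged by rescaling $y$, so we may take $s'=e^{y^2}$. Let $d=(x+z)/2-m$ and $H(t)=\int_0^te^{u^2}du$. Then
$$\frac1h=\frac{e^{d^2}}t\int_0^te^{u^2}\cosh(2du)\,du\ge\frac{e^{d^2}H(t)}t,\qquad w(z)+w(x)\ge2e^{-d^2-t^2}.$$
Thus (20) implies $e^{-t^2}H(t)/t\le1/2$. The left side equals $\int_0^1e^{-t^2(1-\lambda^2)}d\lambda$, which is strictly decreasing in $t$. Hence $t\ge t_0\approx1.063$, and
$$h\le t/H(t)\le t_0/H(t_0)=2e^{-t_0^2}.$$
Lemma 4.1 completes the proof. ∎

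### 4.3 A heavy-tailed price process

Here $s'=(1+y^2)^{1/8}$, so $s'(m+\lambda y)\ge\lambda^{1/4}s'(m+y)$ for $\lambda\in[0,1]$. The average of $s'$ between $m$ and any point $\xi$ is therefore at least $\frac45s'(\xi)$.

Let $z<m<x$, and by symmetry suppose that $m-z\le x-m$. The average of $s'$ over $[z,x]$ is $1/h$. It is at least the average over $[z,m]$, and at least half the average over $[m,x]$. Consequently
$$\frac{w(z)+w(x)}{h(z,x)}\ge\frac45+\frac25>1.$$
No pair is admissible, so $\limsup\mathcal E\le0$ by Lemma 4.1.

For the contract $(m,0)$ we have $J\ge-m\kappa\ge-m$ in equilibrium. Thus $\mathcal E\ge-m/v\to0$. ∎

## 5 Empirical illustration and qualitative implications

The figures in this section are leading-order approximations for small $r$, and none of the results above depends on them. We use the Ornstein–Uhlenbeck model fitted to German Amprion prices by Moriarty and Palczewski (2016). It has $\theta=68.69$, $\sigma=483.33$ and $m=30.99$. We measure time in days and take their interest rate of 3% per annum.

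To leading order, $\Delta$ equals $1-A$ plus $r$ times the mean length of a cycle. For the thresholds $m\pm t\sigma/\sqrt\theta$, this is proportional to $\delta+H(t)$, where $\delta=(1-A)\theta/(4\sqrt\pi\,r)$. Neglecting financing costs, the first-order conditions become
$$te^{t^2}=\delta+H(t)\quad\text{for the single owner},\qquad te^{t^2}=2(\delta+H(t))\quad\text{in equilibrium}.$$

**Table 1.** Approximate thresholds and efficiency under the contract $(m,0)$.

| Degradation factor | Single owner | Equilibrium | Efficiency |
|---|---|---|---|
| $A=0.9999$ | $31\pm90$ | $31\pm103$ | 0.94 |
| $A=0.99999$ | $31\pm57$ | $31\pm78$ | 0.88 |
| patient limit | $31\pm0$ | $31\pm62$ | 0.65 |

The first row uses the degradation factor of the original study. There $v\approx1.3\times10^6$, so the deduction $m$ in Theorem 3.4 is negligible. The SO exercises at about $134$, well above the levels $50$, $75$ and $100$ illustrated in that study.

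The table also suggests that the contract becomes less efficient as batteries become more durable. Degradation gives the single owner its own reason to wait for large price movements, which brings its policy closer to that of the two operators. With little degradation the owner cycles much more often, while each operator still waits in order to enlarge its own margin.

## 6 Summary

We have studied physically covered EIM call options when the SO chooses its exercise times optimally. Under **H1** and **H2**, and provided that the battery is worth at least $m$, paying the reversion level $m$ on reservation secures $\eta v-m$ in every stationary pure Markov equilibrium. The constant $\eta=0.406\ldots$ is the best possible for nonnegative constant payments. Under **H1**, the only tariff with an efficient threshold equilibrium charges the SO for the time it holds the option. This tariff leaves the SO with an expected loss, so it would have to be accompanied by an initial transfer from the BO.

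We have not shown that the equilibrium is unique, nor determined the smallest possible deduction when $m>0$. History-dependent and randomised equilibria lie outside our results. It would be interesting to know how far a long relationship between the operators can substitute for commitment, and how quickly degradation erodes that possibility.

## References

Aïd, R., Basei, M., Callegaro, G., Campi, L., Vargiolu, T. (2020). Nonzero-sum stochastic differential games with impulse controls: a verification theorem with applications. *Mathematics of Operations Research* 45.

Alvarez, L. H. R. (2003). On the properties of $r$-excessive mappings for a class of diffusions. *Annals of Applied Probability* 13.

Anunrojwong, J., Balseiro, S. R., Besbes, O., Xu, B. (2024). Battery operations in electricity markets: strategic behavior and distortions. arXiv:2406.18685.

Beibel, M., Lerche, H. R. (2000). A note on optimal stopping of regular diffusions under random discounting. *Theory of Probability and its Applications* 45.

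Billette de Villemeur, E., Ruble, R., Versaevel, B. (2014). Investment timing and vertical relationships. *International Journal of Industrial Organization* 33.

Borodin, A. N., Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser.

Cournot, A. (1838). *Recherches sur les principes mathématiques de la théorie des richesses*. Hachette.

De Angelis, T., Ferrari, G., Moriarty, J. (2018). Nash equilibria of threshold type for two-player nonzero-sum games of stopping. *Annals of Applied Probability* 28.

Holmström, B. (1982). Moral hazard in teams. *Bell Journal of Economics* 13.

Jiang, Z., Nie, X., Skoulakis, S. (2026). The welfare gap of strategic storage: universal bounds and price non-linearity. arXiv:2602.19660.

Karatzas, I., Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Li, L., Ludkovski, M. (2018). Stochastic switching games. arXiv:1807.03893.

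Monderer, D., Shapley, L. S. (1996). Potential games. *Games and Economic Behavior* 14.

Moriarty, J., Palczewski, J. (2016). Energy imbalance market call options and the valuation of storage. arXiv:1610.05325.

Moriarty, J., Palczewski, J. (2017). Real option valuation for reserve capacity. *European Journal of Operational Research* 257.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17.

Zervos, M., Johnson, T. C., Alazemi, F. (2013). Buy-low and sell-high investment strategies. *Mathematical Finance* 23.

## Appendix: Proof of Lemma 2.1

For $u\in\{\psi,\phi\}$ we have $(u'/s')'=2ru/(\sigma^2s')>0$. Together with the monotonicity of $u$, this gives $\psi'>0>\phi'$.

Convexity under such a drift condition is known (Alvarez, 2003). We include the argument because $\mu$ may be discontinuous. The function $M=(ru-\mu u')/s'$ equals $\sigma^2u''/(2s')$ almost everywhere, and
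$$dM=\frac{u'}{s'}\,(r\,d\xi-d\mu).$$
For $u=\psi$ it is increasing. If it were negative at some point, then $\psi$ would be concave with positive slope on a left half-line. It would then be unbounded below, which is impossible. The argument for $\phi$ is symmetric.

For the remaining parts let $f(\xi)=(\xi-m)^2+C'$. By **H1**, for $C'$ large enough,
$$(\mathcal L-r)f\le\sigma^2-r(\xi-m)^2-rC'\le0.$$
Hence $e^{-rt}f(X_t)$ is a nonnegative supermartingale. Starting it at $m$ and stopping at $\tau_\xi$ gives $\psi(\xi)\ge f(\xi)/C'$ for $\xi\ge m$, and $\phi(\xi)\ge f(\xi)/C'$ for $\xi\le m$. This proves part 2.

Finally, the maximal inequality gives
$$\mathbb P^\xi\Big\{\sup_te^{-rt/2}|X_t-m|>\lambda\Big\}\le f(\xi)/\lambda^2,$$
which proves part 3. ∎
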